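\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\mem}{d^{\mathcal{D}}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Regret with Passive Memory by Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the regret upper bound of Pattanaik and Varshney for online reinforcement learning with passive memory. In each round we compare the solution of the regularized linear program with one other feasible point. No duality, Bregman identity, telescoping sum, or concentration inequality is needed. The argument yields both forms of the bound, with constant $2$, in discrete and continuous state-action spaces and for any density estimator. The original statement leaves several conventions open; we fix them and give counterexamples to the readings we exclude.
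\end{abstract}

\section{Introduction}
Many reinforcement learning (RL) algorithms reuse stored experience, either from a replay buffer \cite{mnih} or from data gathered before learning starts \cite{ball,song}. Pattanaik and Varshney \cite{pv} call the second kind \emph{passive memory}, and use its distribution $\mem$ to regularize the linear programming (LP) formulation of RL. Their main theorem \cite[Thm.~3]{pv} bounds the regret after $T$ rounds of $n$ episodes each by
\begin{equation}\label{eq:first}
R_T=\mathcal{O}\Big(\sqrt{\kappa\,SA\,\rho\,nT}\Big),
\qquad \kappa:=D(d^*\Vert\mem),\qquad \rho:=\epsilon+\frac{\gamma^H}{1-\gamma},
\end{equation}
and, when the memory covers the optimal occupancy measure $d^*$, by
\begin{equation}\label{eq:second}
R_T=\mathcal{O}\Big(\sqrt{\log(SA)\,SA\,\rho\,nT}\Big).
\end{equation}
Here $S$ and $A$ are the sizes of the state and action spaces, $\epsilon$ is the error of a density estimation oracle, and $H$ is the episode length. The theorem does not prescribe a step size; one is tuned at the end of its proof.

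The argument in \cite{pv} is an online mirror descent analysis. It uses a Pythagorean inequality, dual Bregman divergences, a Taylor expansion, and a decomposition into truncation and estimation errors. Two of its steps also need repair. A term $\eta TSA$ is absorbed into $\mathcal{O}(\eta TSA\rho)$, although $\rho$ may be arbitrarily small. Then $\kappa$ is replaced by $\log(SA)$, although coverage allows $\kappa$ to be arbitrarily large. Our proof uses none of these steps.

The shortest earlier route that we know comes from relative entropy policy search \cite{peters}, whose iteration is a mirror descent or proximal method on occupancy measures \cite{zimin,neu}. One derives a three-point inequality from first-order optimality and telescopes it \cite{chen}. The closest result of this kind is \cite[Thm.~1]{bas}, for a variant with an additional regularizer. That analysis takes exact occupancy measures as references, and an estimated reference breaks the telescoping sum. In contrast, we use only the definition of a maximizer and the nonnegativity of relative entropy, and estimated references cost one more line.

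The ingredients are old. Comparing objective values gives the ``slow rate'' for entropic penalties in \cite[Prop.~1]{weed}, where it is credited to Fang and Tsao and to Altschuler, Weed, and Rigollet; a single regularized program is analyzed for RL in \cite{pacchiano}. Monotone improvement is the usual descent property of proximal methods. Mixing a fixed distribution into each iterate is the fixed-share idea \cite{herbster,cesa}, and it resembles the symmetric sampling of \cite{ball}. What we add is the observation that these facts suffice for \eqref{eq:first} and \eqref{eq:second}. Our results are the following.
\begin{itemize}
\item We prove both bounds in Thm.~\ref{thm:main}, from the one-line comparison in Thm.~\ref{thm:step}. Appendices~\ref{app:step} and~\ref{app:main} contain the entire proof.
\item We recover the kernel and plug-in regret bounds of \cite{pv} without any density estimation lemma, in Cor.~\ref{cor:est}.
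\item We justify our conventions by the counterexamples in Thm.~\ref{thm:lower}. In particular, our step size grows like $\sqrt{T}$, whereas the tuning in \cite{pv} gives one of order $1/\sqrt{T}$. This growth is necessary once estimates are used as references.
\item For exact references, we show in Prop.~\ref{prop:small} that \eqref{eq:first} also holds at the smaller step size. This supplement is the classical proximal argument, and we claim no novelty for it.
\end{itemize}

Section~\ref{sec:background} specifies the model and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conc} discusses their meaning. Proofs are collected in the Appendix.

\section{Background, Notation, and Algorithm}\label{sec:background}
We work in the setting of \cite{pv} and write out its iteration explicitly.

\subsubsection{Discounted Markov Decision Process}
\begin{itemize}
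\item Model: The Markov decision process (MDP) has a state space $\mathcal{S}$ and an action space $\mathcal{A}$, each finite or compact metric, of cardinality or measure $S$ and $A$. It has a measurable reward $R:\mathcal{S}\times\mathcal{A}\to[0,1]$, a transition kernel $P$, an initial law $\mu_0$, and a discount factor $\gamma\in(0,1)$.
\item Occupancy measure: A policy $\pi$ induces the probability measure $d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb{P}^\pi[(s_h,a_h)\in\cdot\,]$. We fix an optimal policy and call its occupancy measure $d^*$.
\item Value: $V^\pi(\mu_0)=J(d^\pi)$, where $J(d):=\mathbb{E}_d[R]/(1-\gamma)$. Our upper bounds hold unchanged if $J$ is normalized to $\mathbb{E}_d[R]$.
\item Regret: $R_T:=\sum_{t=0}^T\big(J(d^*)-J(d^{\pi_t})\big)$, with $T\ge1$. If all $n\ge1$ episodes of each round are charged, the total is $nR_T$. We bound this larger quantity.
\item Divergence: For probability measures, $D(p\Vert q):=\mathbb{E}_p[\log(\mathrm{d}p/\mathrm{d}q)]\ge0$ if $p\ll q$, and $D(p\Vert q):=\infty$ otherwise.
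\item Passive memory: This is a probability measure $\mem$ on $\mathcal{S}\times\mathcal{A}$. It \emph{covers} $d^*$ if $\kappa<\infty$. On finite spaces this is exactly inclusion of supports. On continuous spaces it is weaker than a bounded density ratio. If $\kappa=\infty$, then \eqref{eq:first} says nothing.
\end{itemize}

\subsubsection{Regularized LP and the Online Iteration}
The set $\K$ of occupancy measures consists of the probability measures $d$ that satisfy the flow constraint
\[
d(\,\cdot\times\mathcal{A})=(1-\gamma)\mu_0+\gamma\,\mathbb{E}_{(s,a)\sim d}[P(\,\cdot\mid s,a)].
\]
Indeed, iterating the constraint shows that $d$ is the occupancy measure of its own conditional law of $a$ given $s$; see \cite{puterman} for the discrete case.

Fix a step size $\eta>0$ and let $q_0=\mem$. In round $t=0,\dots,T$ the algorithm computes\footnote{A convex set of probability measures that is closed in total variation contains a minimizer of $D(\cdot\Vert\nu)$ as soon as it contains a point where this divergence is finite \cite[Thm.~2.1]{csiszar}. Taking $\nu\propto q_t\,e^{\eta R/(1-\gamma)}$ shows that the maximum is attained. Appendix~\ref{app:main} exhibits a point of finite divergence in every round.}
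\begin{equation}\label{eq:lp}
d_t\in\argmax_{d\in\K}\Big\{J(d)-\frac1\eta D(d\Vert q_t)\Big\}.
\end{equation}
It runs the policy $\pi_t$ of $d_t$ for $n$ episodes of length $H$, and the oracle returns an estimate $\hat d_t$ with error $\epsilon$. We take $\hat d_t$ to be a probability measure, so a signed kernel estimate is first clipped and normalized. As in \cite{pv}, the program \eqref{eq:lp} uses the true reward and the true flow constraint.

It remains to choose the next reference. The update written in \cite{pv} uses $d_t$, and no rule is given there for feeding $\hat d_t$ back. We treat both options.
\begin{itemize}
\item \emph{Exact references:} $q_{t+1}=d_t$. This is the recursion analyzed in \cite{pv}. In this case put $L:=\kappa$.
\item \emph{Estimated references:} $q_{t+1}=(1-\alpha)\hat d_t+\alpha\mem$, with $\alpha\in(0,1]$. In this case put $L:=\kappa+\log(1/\alpha)$.
\end{itemize}
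The weight $\alpha$ may be arbitrarily small, and mixing moves the estimate by at most $2\alpha$ in $L_1$.

\section{Online RL and Analysis}\label{sec:analysis}
We first analyze one round, then rule out other readings of the theorem, and finally bound the regret. The upper bound does not depend on the counterexamples.

\subsection{Performance of One Round}
\begin{theorem}[Comparison]\label{thm:step}
For every $u\in\K$, a solution $d_t$ of \eqref{eq:lp} satisfies
\[
J(u)-J(d_t)\le\frac{D(u\Vert q_t)}{\eta}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}
In particular, the policy computed from the memory alone is within $\kappa/\eta$ of optimal.

\subsection{Regret Lower Bounds}
The next result explains four features of our formulation: a known reward, a positive weight $\alpha$, a growing step size, and finite divergence as the meaning of coverage.

\begin{theorem}[Readings under which the bound fails]\label{thm:lower}
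Each of the following occurs in an MDP with $SA\le4$. In (i)--(iii) the MDP is finite and $\kappa\le\log4$. In (ii) and (iii), $\epsilon\in(0,1]$ is arbitrary and bounds the oracle's error in both $L_1$ and $L_\infty$.
\begin{enumerate}
\item[(i)] Any learner that is not told the reward can have $\mathbb{E}[R_T]\ge1/2$, even with $\epsilon=0$ and $H$ arbitrarily large.
\item[(ii)] With estimated references and $\alpha=0$, one can have $R_T\ge T\epsilon/2$ for all $\eta$.
\item[(iii)] With estimated references and any given $\alpha$ and $\eta$, one can have $R_T\ge\frac{T\epsilon}{2e}\min\{1,1/\eta\}$.
\item[(iv)] On a continuous state space, with $d^*\ll\mem$ but $\kappa=\infty$, one can have $R_T\ge T$ for all $\eta$, under either reference rule and with an exact oracle.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}
In (i), the right sides of \eqref{eq:first} and \eqref{eq:second} tend to zero as $H\to\infty$, so neither bound can hold. By (iii), a guarantee of order $\sqrt{T}$ with estimated references requires $\eta=\Omega(\sqrt{T})$ when the other parameters are fixed.

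\subsection{Regret Upper Bound}
\begin{theorem}[Regret upper bound with a density estimation oracle]\label{thm:main}
Let $\kappa<\infty$. Under either reference rule, for every $\eta>0$ and every sequence of oracle outputs,
\begin{equation}\label{eq:master}
R_T\le\frac{(T+1)L}{\eta}.
\end{equation}
Consequently, if $c>0$ and $\eta\ge L\sqrt{nT/(c\,SA\,\rho)}$, then
\begin{equation}\label{eq:tuned}
R_T\le nR_T\le2\sqrt{c\,SA\Big(\epsilon+\frac{\gamma^H}{1-\gamma}\Big)nT}.
\end{equation}
The choice $c=D(d^*\Vert\mem)$ gives \eqref{eq:first}, and the choice $c=\log(SA)$ gives \eqref{eq:second}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}
The bound \eqref{eq:second} presupposes $SA>1$. In the boundary case $\kappa=0$, the bound \eqref{eq:first} asks for zero regret, and \eqref{eq:master} gives this with exact references or with $\alpha=1$. Since the condition on $\eta$ is one-sided, a single step size yields both bounds.

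The two specializations \cite[Thm.~4 and Cor.~4.1]{pv} now require no analysis of the estimators.

\begin{corollary}[Continuous and discrete cases]\label{cor:est}
Let $\kappa<\infty$, $SA>1$, and $\delta\in(0,1)$. For a kernel estimator with bandwidth $b$ in dimension $k$, put
\[
B=\sqrt{nT\,SA\log(SA)\bigg(\sqrt{\frac{\log(1/\delta)}{2nb^{2k}}}+\frac{\gamma^H}{1-\gamma}\bigg)}.
\]
For the plug-in estimator on a finite space, put
\[
B=\sqrt{nT\log(SA)\bigg(\frac{SA}{n}\log\frac{SA}{\delta}+\frac{\gamma^H}{1-\gamma}\bigg)}.
\]
In either case, if $\eta\ge2nTL/B$, then $nR_T\le B$ with probability one.
\end{corollary}
\begin{IEEEproof}
Whatever the estimator returns, \eqref{eq:master} gives $nR_T\le2nTL/\eta\le B$.
\end{IEEEproof}

For completeness, we also treat the step size that results from the tuning in \cite{pv}. By Thm.~\ref{thm:lower}(iii), it fails with estimated references. With exact references it is covered by the classical proximal point estimate \cite{chen,bas}, which we reprove on general spaces.

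\begin{proposition}[Small steps with exact references]\label{prop:small}
With exact references and $\kappa<\infty$, we have $R_T\le\kappa/\eta$ for every $\eta>0$. In particular, for $\kappa>0$, the step size $\eta=\sqrt{\kappa/(SA\rho T)}$ gives $R_T\le\sqrt{\kappa\,SA\,\rho\,T}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:small}.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conc}
The regret bound for passive memory follows from one comparison per round. The proof also shows what the bound measures. The memory enters through $\kappa$, while $SA$, $\epsilon$, and $H$ enter only through the choice of step size. Because \eqref{eq:lp} contains the true model, the theorem is a guarantee for regularized planning. It should therefore not be matched against minimax lower bounds for learners who must discover the reward. Regret with offline data and an unknown model is studied by other methods in \cite{song,huang,zhang}. A natural next question is how much of the dependence on $\kappa$ survives in that setting.

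\begin{thebibliography}{99}
\bibitem{mnih} V.~Mnih \emph{et al.}, ``Human-level control through deep reinforcement learning,'' \emph{Nature}, vol.~518, pp.~529--533, 2015.
\bibitem{ball} P.~J. Ball, L.~Smith, I.~Kostrikov, and S.~Levine, ``Efficient online reinforcement learning with offline data,'' in \emph{Proc. ICML}, 2023.
\bibitem{song} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A. Bagnell, A.~Krishnamurthy, and W.~Sun, ``Hybrid RL: Using both offline and online data can make RL efficient,'' arXiv:2210.06718, 2022.
\bibitem{pv} A.~Pattanaik and L.~R. Varshney, ``Online reinforcement learning with passive memory,'' arXiv:2410.14665, 2024.
\bibitem{peters} J.~Peters, K.~M\"ulling, and Y.~Alt\"un, ``Relative entropy policy search,'' in \emph{Proc. AAAI}, 2010.
\bibitem{zimin} A.~Zimin and G.~Neu, ``Online learning in episodic Markovian decision processes by relative entropy policy search,'' in \emph{Proc. NeurIPS}, 2013.
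\bibitem{neu} G.~Neu, A.~Jonsson, and V.~G\'omez, ``A unified view of entropy-regularized Markov decision processes,'' arXiv:1705.07798, 2017.
\bibitem{chen} G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, pp.~538--543, 1993.
\bibitem{bas} J.~Bas-Serrano, S.~Curi, A.~Krause, and G.~Neu, ``Logistic Q-learning,'' in \emph{Proc. AISTATS}, 2021, arXiv:2010.11151.
\bibitem{weed} J.~Weed, ``An explicit analysis of the entropic penalty in linear programming,'' in \emph{Proc. COLT}, 2018, arXiv:1806.01879.
\bibitem{pacchiano} A.~Pacchiano, J.~Lee, P.~Bartlett, and O.~Nachum, ``Near optimal policy optimization via REPS,'' arXiv:2103.09756, 2021.
\bibitem{herbster} M.~Herbster and M.~K. Warmuth, ``Tracking the best expert,'' \emph{Mach. Learn.}, vol.~32, pp.~151--178, 1998.
\bibitem{cesa} N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz, ``Mirror descent meets fixed share (and feels no regret),'' arXiv:1202.3323, 2012.
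\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{csiszar} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~146--158, 1975.
\bibitem{huang} R.~Huang, D.~Li, C.~Shi, C.~Shen, and J.~Yang, ``Augmenting online RL with offline data is all you need: A unified hybrid RL algorithm design and analysis,'' arXiv:2505.13768, 2025.
\bibitem{zhang} Z.~Zhang and S.~R. Sinclair, ``Offline-online reinforcement learning for linear mixture MDPs,'' arXiv:2604.11994, 2026.
\bibitem{topsoe} F.~Tops{\o}e, ``Information-theoretical optimization techniques,'' \emph{Kybernetika}, vol.~15, no.~1, pp.~8--27, 1979.
\end{thebibliography}

\appendices

\section{Proof of Thm.~\ref{thm:step}}\label{app:step}
\begin{IEEEproof}
Divergence is nonnegative and $d_t$ is a maximizer, so
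\[
J(d_t)\ \ge\ J(d_t)-\frac1\eta D(d_t\Vert q_t)\ \ge\ J(u)-\frac1\eta D(u\Vert q_t).
\]
\end{IEEEproof}

\section{Proof of the Regret Upper Bound, Thm.~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
We show that $J(d^*)-J(d_t)\le L/\eta$ in every round.

\emph{Exact references.} Thm.~\ref{thm:step} with $u=d^*$ gives the claim for $t=0$. For $t\ge1$, taking $u=d_{t-1}=q_t$ gives $J(d_t)\ge J(d_{t-1})$, so the claim persists.

\emph{Estimated references.} Every reference satisfies $q_t\ge\alpha\mem$, and hence $D(d^*\Vert q_t)\le\kappa+\log(1/\alpha)=L$. Thm.~\ref{thm:step} with $u=d^*$ gives the claim.

Adding the $T+1$ rounds proves \eqref{eq:master}. Since $T+1\le2T$, the condition on $\eta$ then gives
\[
nR_T\le\frac{2nTL}{\eta}\le2\sqrt{c\,SA\,\rho\,nT}.
\]
\end{IEEEproof}

\section{Proof of the Regret Lower Bounds, Thm.~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
Let $\mathcal{A}=\{0,1\}$. In (i)--(iii) the memory is uniform, so $\kappa\le\log(SA)$. In those examples the state never changes, so truncation does not affect normalized occupancy measures.

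(i) Take one state. The occupancy measure is then the policy itself, and an exact oracle reveals nothing. The law of $\pi_0$ is the same for $R(a)=a$ and for $R(a)=1-a$. Its two expected gaps sum to $1/(1-\gamma)$, so one of them is at least $1/2$.

(ii) Take two absorbing states $x,y$ with $\mu_0(y)=\epsilon/2$, and let $R(s,a)=a$. The oracle moves the mass of $d_t$ at $(y,1)$ to $(y,0)$, which is an $L_1$ error of at most $\epsilon$. The result $q_{t+1}$ lies in $\K$, so the next program has finite value and $d_{t+1}\ll q_{t+1}$. Thus every policy after the first plays action $0$ at $y$ and loses at least $\epsilon/2$.

(iii) Take one state and $R(a)=(1-\gamma)\Delta a$, where $\Delta=\min\{1,1/\eta\}$. Whenever $d_t(0)<\epsilon/2$, the oracle reports the distribution with mass $\epsilon/2$ on action $0$; otherwise it reports $d_t$. Its $L_1$ error is at most $\epsilon$, and $q_t(0)\ge\epsilon/2$ for all $t$. Solving \eqref{eq:lp} gives
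\[
d_t(0)=\frac{q_t(0)}{q_t(0)+q_t(1)e^{\eta\Delta}}\ge\frac{\epsilon}{2e},
\]
and round $t$ loses $\Delta\,d_t(0)$.

(iv) Take $\mathcal{S}=[0,2]$, $R(s,a)=a$, and $\mu_0$ uniform on $(1,2]$. From any state, action $0$ leads to a uniform point of $(1,2]$ and action $1$ leads to a uniform point of $(0,1]$. Let $\mem$ have density proportional to $e^{-1/s}$ for each action. Then $d^*\ll\mem$.

If $d\in\K$ gives action $1$ total mass $w>0$, its state density on $(0,1]$ is $\gamma w$. Since $\int_0^1\gamma w\,s^{-1}\,\mathrm{d}s=\infty$, and passing to marginals cannot increase divergence, we get $D(d\Vert q)=\infty$ whenever $q\le\mem$ on $(0,1]\times\mathcal{A}$. The only other element of $\K$ is the occupancy measure of always playing $0$. It has finite divergence from $\mem$ and puts no mass on $(0,1]\times\mathcal{A}$. By induction, both reference rules select it in every round. Hence $R_T=(T+1)/(1-\gamma)$.
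\end{IEEEproof}

\section{Proof of Prop.~\ref{prop:small}}\label{app:small}
\begin{IEEEproof}
We derive the three-point inequality by the mixture argument of \cite{csiszar,topsoe}. Suppose $D(d^*\Vert q_t)<\infty$, as holds for $t=0$. Then $D(d_t\Vert q_t)<\infty$ by optimality. For $\lambda\in(0,1)$ let $m=(1-\lambda)d_t+\lambda d^*\in\K$. Both $D(d_t\Vert m)$ and $D(d^*\Vert m)$ are finite, since $m$ dominates a positive multiple of each measure. Writing $\log(m/q_t)=\log(u/q_t)-\log(u/m)$ under $u=d_t$ and under $u=d^*$, we get
\begin{align*}
D(m\Vert q_t)
&=(1-\lambda)\big[D(d_t\Vert q_t)-D(d_t\Vert m)\big]+\lambda\big[D(d^*\Vert q_t)-D(d^*\Vert m)\big]\\
&\le D(d_t\Vert q_t)+\lambda\big[D(d^*\Vert q_t)-D(d^*\Vert m)\big].
\end{align*}
Optimality of $d_t$ gives $\eta\lambda\big(J(d^*)-J(d_t)\big)\le D(m\Vert q_t)-D(d_t\Vert q_t)$. Therefore
\[
\eta\big(J(d^*)-J(d_t)\big)+D(d^*\Vert m)\le D(d^*\Vert q_t).
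\]
Let $\lambda\to0$, and apply Fatou's lemma to the nonnegative integrand $d^*\log(d^*/m)-d^*+m$, with densities taken with respect to $q_t$. Since $q_{t+1}=d_t$, this yields
\[
\eta\big(J(d^*)-J(d_t)\big)+D(d^*\Vert q_{t+1})\le D(d^*\Vert q_t).
\]
In particular $D(d^*\Vert q_{t+1})<\infty$, so the inequality holds for all $t$ by induction. Summing over $t=0,\dots,T$ gives $\eta R_T\le\kappa$.
\end{IEEEproof}

\end{document}
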